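# Choosing the Dummy Clients: Optimal Gram Matrix Estimation from Equal-Size Group Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form methods for Federated Class-Incremental Learning need the Gram matrix of the clients' features. STSA-E estimates this matrix from the feature sums of *dummy clients*, the groups into which each client splits its data. Existing analyses treat the split as given or random. We ask what a client gains by choosing it. We prove that **every** data set with $c$ classes and ridge effective dimension $d_\gamma$ has a split into $O((d_\gamma+c)/\varepsilon^2)$ groups, of equal size within each class up to rounding, whose plain sums give spectral error $\varepsilon$. No sample is reweighted, sign-flipped or singled out. The rate is optimal for equal-size splits, whereas splits that ignore the features need $\Omega(d^2/\varepsilon^2)$ groups in dimension $d$. For a single class, the split can be found in deterministic polynomial time. The main tool is a Kadison–Singer-type inequality for several permutations at once.

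## 1. Introduction

Federated Class-Incremental Learning (FCIL) trains one classifier from data that are spread over clients and arrive in stages. STSA (Guan et al., 2025) reduces this task to ridge regression on fixed random features in $\mathbb R^M$. Its main communication cost is an $M\times M$ Gram matrix per client and stage. The variant STSA-E avoids sending that matrix. Each client divides its data into dummy clients and uploads their class-wise feature sums, and the server infers the covariance from how these sums fluctuate.

This estimator is unbiased when the samples are i.i.d. and the split ignores them. A guarantee for every data set faces two obstacles. ① **Collisions.** Two influential samples in one group create a large cross term. As a result, a blind split can need order $d^2$ groups in dimension $d$. ② **The usual remedies are unavailable.** Sketching algorithms reweight samples, flip their signs, or keep the influential ones alone. A dummy client reports a plain sum, and a dummy client with one sample discloses that sample's feature.

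The client does, however, see its data before splitting them. This leads to our question: *can it choose groups of equal size that make the estimator accurate on every data set, and how many groups does it need?*

Our answer has three parts.

- **Guarantee.** The number of groups needed for a class is linear in that class's share of the effective dimension, with no logarithmic factor (Theorem 2.1). Errors do not accumulate over clients or stages (Corollary 2.3).
- **Construction.** We build the groups by repeated matching, using a dimension-free bound for sums of permuted cross-covariances (Theorem 2.2). For one class, a greedy rule finds the matchings.
- **Optimality.** With $K\ge d$ groups, the best worst-case error has order $\sqrt{d/K}$, for every common group size $m\ge2$ (Theorem 3.1). Blind splits are quadratically worse in $d$ (Theorem 3.2).

The paper is theoretical and reports no experiments.

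## 2. Method

### 2.1 Problem Definition

A *cell* is the set of samples of one class held by one client. Consider cells $j=1,\dots,c$. Cell $j$ contains $n_j$ arbitrary vectors in $\mathbb R^M$, with Gram matrix $G_j$, mean $\mu_j$ and scatter $S_j=G_j-n_j\mu_j\mu_j^\top$. For a ridge coefficient $\gamma>0$, put

$$G=\sum_jG_j,\qquad H=G+\gamma I,\qquad d_j=\operatorname{tr}(H^{-1}S_j),\qquad d_\gamma=\operatorname{tr}(H^{-1}G).$$

Then $\sum_jd_j\le d_\gamma\le M$.

A *balanced split* partitions each cell $j$ into $K_j$ groups whose sizes $n_{j,k}$ differ by at most one. The client uploads these sizes and the group sums $C_{j,k}$. With $z_{j,k}=C_{j,k}-n_{j,k}\mu_j$, the server computes

$$\hat G=\sum_j\Big(n_j\mu_j\mu_j^\top+\sum_{k=1}^{K_j}w_{j,k}\,z_{j,k}z_{j,k}^\top\Big),\qquad w_{j,k}=\frac{n_j-1}{(K_j-1)\,n_{j,k}}.\tag{1}$$

Expanding $z_{j,k}$ shows that (1) is the estimator in Proposition 3.1 of Guan et al. (2025), applied to the dummy clients of each cell. (Set $w_{j,1}=1$ if $n_j=1$.) For one real client this is exactly STSA-E. For several, we apply the formula to each real client separately and add the results. Pooling them would magnify differences between clients, which no split controls.

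We write $\tilde G$ for (1) with every weight replaced by $1$. It uses the same upload. The error of an estimate $A$ is

$$\operatorname{err}(A)=\|H^{-1/2}(A-G)H^{-1/2}\|,$$

where $\|\cdot\|$ is the spectral norm. Running times count exact real operations, with spectral decomposition as a polynomial-time primitive.

### 2.2 Matched Dummy Clients

**Theorem 2.1 (Optimal splits).** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$, and for each cell let $K_j\le n_j$ satisfy*

$$K_j\ge C_0\,\frac{1+d_j}{\varepsilon^2}\qquad\text{or}\qquad K_j=n_j .$$

*Then some balanced split has*

$$\operatorname{err}(\tilde G)\le\varepsilon,\qquad \operatorname{err}(\hat G)\le\varepsilon+8\rho .$$

*Here $\rho$ is the largest value of $K_j/n_j$ over cells with $K_j\nmid n_j$, and $\rho=0$ if there are none. For $c=1$, such a split can be found in deterministic polynomial time.*

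**Remark 1.** The smallest permitted choice uses $O((d_\gamma+c)/\varepsilon^2)$ groups in total, however many samples there are. The classes share this budget. For example, if they all have the same scatter, then $d_j\le d_\gamma/c$. Each class may then use far fewer groups than the rank of its own covariance.

**Matching.** Suppose the rows of $X$ and $Y$ are the sums of two collections of groups. Joining the groups in pairs produces $X+\Pi Y$ for a permutation matrix $\Pi$. This changes the Gram matrix by $X^\top\Pi Y$ plus its transpose. We must make this change small for all cells together. Call a matrix *centered* if its rows sum to zero.

**Theorem 2.2 (Permutation discrepancy).** *For $j=1,\dots,c$, let $X_j\in\mathbb R^{N_j\times p}$ and $Y_j\in\mathbb R^{N_j\times q}$ be centered, with $N_j\ge2$. Put*

$$\sigma^2=\max\Bigg\{\Big\|\sum_j\frac{\|Y_j\|_F^2}{N_j-1}X_j^\top X_j\Big\|,\ \Big\|\sum_j\frac{\|X_j\|_F^2}{N_j-1}Y_j^\top Y_j\Big\|\Bigg\}.$$

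*(a) There are permutation matrices $\Pi_j$ with $\big\|\sum_jX_j^\top\Pi_jY_j\big\|\le2\sqrt2\,\sigma$.*

*(b) For $c=1$, a permutation achieving the bound $4\sigma$ can be found in deterministic polynomial time.*

**Remark 2.** The quantity $\sigma^2$ is the matrix variance under independent uniform permutations. There is no dimension factor and no assumption on the norms of individual rows. When every $N_j=2$, the sum is a signed sum of rank-one matrices, so (a) implies Weaver's form of the Kadison–Singer theorem.

**From matchings to groups.** We start from singletons and repeatedly halve the number of groups by matching. The errors form a geometric series. Two further devices are needed. Temporary extra coordinates prevent the trace of any one cell from growing, which a spectral bound alone does not do. Small collections of groups are set aside along the way and merged at the end, which gives the prescribed sizes. The proofs are in **Appendices A–C**.

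### 2.3 Aggregation over Clients and Stages

Divide the cells into *units*, each held by one client at one stage. Give unit $u$ a share $\gamma_u>0$ of the ridge coefficient, with $\sum_u\gamma_u\le\gamma$. Each unit applies Theorem 2.1 to its own data with $\gamma_u$ in place of $\gamma$, and the server adds the estimates $\tilde G$.

**Corollary 2.3 (Classifier error).** *At any stage, let $X$ and $Y$ be the features and one-hot labels of the $n$ samples seen so far. Let $W^\star=(X^\top X+\gamma I)^{-1}X^\top Y$, and let $\tilde W$ use the aggregated estimate in place of $X^\top X$. Then*

$$\frac1n\|X(\tilde W-W^\star)\|_F^2\le\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^2 .$$

The proof is in **Appendix D**.

**Discussion.** Clients need not communicate with one another or have similar data. Taking single cells as units makes the whole procedure polynomial-time, with $O(M/\varepsilon^2)$ groups per cell at worst. Larger units give the shared budget of Remark 1, for which we prove existence only.

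## 3. Further Analysis

We now consider one cell with $n=mK$ samples in $\mathbb R^d$, where $m\ge2$, and any $\gamma>0$. Here $d_1\le d$.

**Theorem 3.1 (No balanced split does better).** *If $2\le d\le K$, there are nonnegative features for which every balanced split into $K$ groups has*

$$\operatorname{err}(\hat G)\ge\frac1{23}\sqrt{d/K}.$$

**Theorem 3.2 (Blind splits).** *Let $8\le d\le\sqrt K$. For any distribution over balanced splits that does not depend on the features, there are nonnegative features for which*

$$\operatorname{err}(\hat G)\ge\frac{d}{20\sqrt K}\quad\text{with probability at least }0.8.$$

The proofs are in **Appendix E**.

**Remark 3.** For small $\varepsilon$, choosing the split therefore lowers the worst-case requirement from $\Omega(d^2/\varepsilon^2)$ groups to $\Theta(d/\varepsilon^2)$. Theorem 3.1 holds for every $m\ge2$, so more samples do not help in the worst case. Placing classes in orthogonal subspaces shows that the sum of the per-class budgets is also necessary.

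## 4. Related Work

**Covariances from group sums.** Goswami et al. (2025) introduced the same covariance estimator in FedCOF, together with several random means per client. Their analysis and that of Guan et al. (2025) concern i.i.d. features and do not optimize the split. We use none of their error bounds. FedRAN (Arockiaraj et al., 2026) uploads truncated singular vectors instead. If arbitrary vectors may be sent, truncation needs only $O(d_\gamma/\varepsilon)$ of them. Our results concern the more restrictive format of group sums.

**Sketching and microaggregation.** Batson et al. (2012) achieve $O(d/\varepsilon^2)$ vectors by reweighting individual samples. CountSketch uses signed sums and needs order $d^2/\varepsilon^2$ of them (Nelson & Nguyen, 2014; Li & Liu, 2022). Theorem 3.2 adapts their birthday argument. The closest data-dependent result we know is that of Li et al. (2023). It is linear in $d$ up to logarithmic factors, but uses random signs and stores high-leverage rows alone. Theorem 2.1 removes the logarithms, the signs and the singletons, and also respects class boundaries.

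For data in the unit ball, replacing samples by $K$ group means has optimal covariance loss of order $1/\sqrt{\log K}$ in Frobenius norm (Boedihardjo et al., 2024; Jain et al., 2022). Those results do not rescale the means, whereas (1) does.

**Matrix discrepancy.** Concentration bounds for randomly permuted matrix sums contain a logarithm of the dimension (Mackey et al., 2014). For signs, dimension-free bounds are due to Marcus et al. (2015) and Kyng et al. (2020), and are now algorithmic (Ezeunala & Jiang, 2026; Kathuria, 2026). Theorem 2.2(a) extends the variance bound from signs to permutations.

We take the random-swap argument from Marcus et al. (2018) and the use of exterior powers from Hall et al. (2018). For one block, existence essentially follows from their work and finite free convolution, and Cohen (2016) made a related interlacing family algorithmic. The additional step in (a) is a root bound for many arbitrary blocks, obtained by the multivariate barrier method of Marcus et al. (2015). Part (b) is a direct barrier argument in the style of Batson et al. Repeated halving is a standard way to apply Kadison–Singer (Nitzan et al., 2016).

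## 5. Conclusion and Future Work

A client that chooses its dummy clients can obtain the optimal rate $\sqrt{d/K}$ from plain sums over equal-size groups, on every data set. Two questions remain. One is to find the joint split of many classes in polynomial time. The other is the best constant in Theorem 2.1, which we have not tried to make practical.

## Impact Statement

Our splits place every sample in a group of size at least $\lfloor n_j/K_j\rfloor$. This is not a differential privacy guarantee, and a data-dependent split may itself reveal information.

## A. Proof of Theorem 2.1

**Notation.** $C$ denotes an absolute constant that may change between occurrences. Cells with $K_j=n_j$ have zero error, so we discard them. Put

$$\delta=\max_j\frac{1+d_j}{K_j}\le\frac{\varepsilon^2}{C_0},\qquad D_j=\delta K_j\ge1+d_j .$$

A list of matrices $(X_j)$, indexed by cells, is *$a$-bounded* if

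$$\Big\|\sum_jX_j^\top X_j\Big\|\le a\qquad\text{and}\qquad\|X_j\|_F^2\le aD_j\ \text{ for all }j.$$

Deleting rows, adding zero rows and centering all preserve this property. If $(X_j)$ is $a$-bounded and $(Y_j)$ is $b$-bounded, then

$$(X_j+\Pi_jY_j)\ \text{ is }\ (\sqrt a+\sqrt b)^2\text{-bounded}.\tag{2}$$

This is the triangle inequality, applied to each matrix and to the stacked matrices. Columns are *private* to a cell if they are zero in all other cells.

The following two lemmas are proved after the theorem.

**Lemma A.1 (Splitting).** *Let $(U_j)$ be centered and $a$-bounded, with $N_j\ge2$ rows. Suppose integers $k_j,h_j$ satisfy $0\le k_j\le h_j\le\theta N_j$ and $D_j/h_j\le\alpha$, where $\theta,\alpha\le1$. Then we can select $k_j$ rows of each $U_j$, forming a matrix $V_j$ whose rows sum to $s_j$, such that $(V_j)$ is $Ca\theta$-bounded and*

$$\Big\|\sum_js_js_j^\top/h_j\Big\|\le Ca\theta\alpha .$$

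**Lemma A.2 (Merging).** *Let $(X_j)$ and $(Y_j)$ be centered and $a$-bounded, with $N_j\ge2$ rows and $\alpha/2\le D_j/N_j\le\alpha\le1$. Then some permutations satisfy*

$$\Big\|\sum_jX_j^\top\Pi_jY_j\Big\|\le Ca\sqrt\alpha,\qquad|\operatorname{tr}(X_j^\top\Pi_jY_j)|\le Ca\,\alpha^{1/8}D_j\ \text{ for all }j.$$

*Proof of Theorem 2.1.* Replace each feature $\phi$ in cell $j$ by $H^{-1/2}(\phi-\mu_j)$. A *family* is a list of disjoint, possibly empty, subsets of a cell. Its *matrix* has one row per subset, equal to that subset's sum minus the average of these sums.

We maintain families that together partition every cell. Let $\Psi$ be the sum of $U^\top U$ over all their matrices $U$. Initially each cell has one family, consisting of singletons, so

$$\Psi=\Psi_0=H^{-1/2}\Big(\sum_jS_j\Big)H^{-1/2}\preceq I.$$

We use two operations.

- *Splitting* a family of $N$ subsets into families of $k$ and $N-k$ lowers $\Psi$ by $\big(\frac1k+\frac1{N-k}\big)ss^\top$. Here $s$ is the sum of the $k$ selected rows.
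- *Merging* two families of the same length joins their subsets in pairs. It replaces their matrices $X,Y$ by $X+\Pi Y$, and adds $X^\top\Pi Y$ and its transpose to $\Psi$.

**Phase 1.** Write $n_j=m_jK_j+k_j$ with $0\le k_j<K_j$. Run rounds $\ell=\max_j\lfloor\log_2m_j\rfloor,\dots,1,0$. Cell $j$ enters in round $\lfloor\log_2m_j\rfloor$, with its singletons as its *active* family. Each step below treats all relevant cells together.

1. In each entering cell, select $k_j$ singletons by Lemma A.1 with $h_j=K_j$, $\theta=2^{-\ell}$ and $\alpha=\delta$. Pad them with empty sets to a family of length $K_j$, and set this family aside. This lowers $\Psi$ by $\big(\frac1{K_j}+\frac1{m_jK_j}\big)s_js_j^\top$.

   Every active family now has $q_jK_j$ subsets of equal size, where $2^\ell\le q_j<2^{\ell+1}$. If $\ell=0$, set the active families aside and stop.

2. Where $q_j$ is odd, split off $K_j$ subsets by Lemma A.1 with the same $h_j,\theta,\alpha$, and set them aside.

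3. Split each active family into halves by Lemma A.1 with $h_j=\lfloor q_j/2\rfloor K_j$, $\theta=1/2$ and $\alpha=2^{1-\ell}\delta$.

4. Merge the halves by Lemma A.2 with $\alpha=2^{1-\ell}\delta$. The result is the new active family, with $\lfloor q_j/2\rfloor K_j$ subsets.

We claim that the active list is $2$-bounded at the start of every round. While this holds, each split in round $\ell$ changes $\Psi$ by at most $C2^{-\ell}\delta$ in norm, and the merge changes it by at most $C(2^{-\ell}\delta)^{1/2}$. These bounds sum to $C\sqrt\delta$. For large $C_0$, we therefore have $\Psi\preceq2I$, which gives the spectral half of the claim.

The squared Frobenius norm of the active matrix of cell $j$ starts at $d_j\le D_j$. Splitting cannot increase the total over the resulting pieces. The merges add at most $\sum_\ell C(2^{-\ell}\delta)^{1/8}D_j$, which is at most $D_j$ for large $C_0$. The claim follows by induction.

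**Phase 2.** Round $\ell$ sets aside at most two lists, each $C2^{-\ell}$-bounded. Complete each list by giving every missing cell a family of $K_j$ empty sets. Merge the lists in the order in which they were produced, using Lemma A.2 with $\alpha=\delta$.

By (2) and a geometric series, the accumulated list through round $\ell$ is $C2^{-\ell}$-bounded. Merging in a list from that round thus changes $\Psi$ by at most $C2^{-\ell}\sqrt\delta$. The total change in this phase is at most $C\sqrt\delta$.

**The resulting split.** Each cell now has one family of $K_j$ subsets. Every family set aside had subsets of equal size, except the one from step 1, whose sizes were $0$ or $1$. Hence the split is balanced. The rows of its matrices are $H^{-1/2}z_{j,k}$, so

$$\operatorname{err}(\tilde G)=\|\Psi-\Psi_0\|\le C\sqrt\delta .$$

For $\hat G$, write

$$w_{j,k}=\frac{1-1/n_j}{1-1/K_j}\cdot\frac{n_j/K_j}{n_{j,k}} .$$

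The first factor lies in $[1,1+2/K_j]$ and is at most $2$. The second equals $1$ if $K_j\mid n_j$, and is otherwise within $1/n_{j,k}\le2K_j/n_j$ of $1$. Thus $|w_{j,k}-1|\le2\delta+4\rho$. Since $\Psi\preceq2I$, we obtain $\operatorname{err}(\hat G)\le C\sqrt\delta+4\delta+8\rho$. Taking $C_0$ large proves both bounds.

For $c=1$, the construction makes $O(\log n_1)$ calls to Theorem 2.2, each with one block of polynomial size. Using part (b) for these calls gives the algorithm. ∎

*Proof of Lemma A.1.* Assume $a=1$, and omit cells with $k_j=0$. Let $u_{j,i}$ be the rows of $U_j$, and let $\nu_j$ be the mean of their norms. Form $X_j$ by appending to $U_j$ one private column with entries $(\|u_{j,i}\|-\nu_j)/\sqrt{D_j}$. This column is centered and has norm at most $1$, so $(X_j)$ is $2$-bounded.

Let $Y_j$ be the centered version of the matrix with private columns

$$e_1,\ \dots,\ e_{k_j},\ (\alpha h_j)^{-1/2}(e_1+\dots+e_{k_j})\in\mathbb R^{N_j}.$$

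Centering $Y_j$ does not affect $X_j^\top\Pi_jY_j$, because $X_j$ is centered. Since $1/\alpha\le h_j$, we have $\|Y_j\|_F^2\le2h_j$ and $\|Y_j\|^2\le2/\alpha$. The two variances in Theorem 2.2 are therefore at most

$$2\max_j\frac{2h_j}{N_j-1}\le8\theta\qquad\text{and}\qquad\frac2\alpha\max_j\frac{2D_j}{N_j-1}\le8\theta .$$

We obtain a cross matrix of squared norm at most $C\theta$. In each cell, select the rows matched to positions $1,\dots,k_j$.

The cross matrix contains the submatrices $[V_1^\top\ \cdots\ V_c^\top]$ and $[(\alpha h_j)^{-1/2}s_j]_j$. These give the two spectral bounds. Its row private to cell $j$ gives $\sum_{i\text{ selected}}(\|u_{j,i}\|-\nu_j)^2\le C\theta D_j$. Also $k_j\nu_j^2\le\theta N_j\nu_j^2\le\theta D_j$. Together these give $\|V_j\|_F^2\le C\theta D_j$. ∎

*Proof of Lemma A.2.* Assume $a=1$ and put $\eta=\alpha^{1/8}$. The Johnson–Lindenstrauss lemma gives a linear map into $O(\eta^{-2}\log N)$ dimensions that preserves the squared norms of $N$ given vectors within $1\pm\eta$. It can be found in deterministic polynomial time (Engebretsen et al., 2002).

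Apply it to the normalized nonzero rows of $X_j$ and $Y_j$ and to their pairwise sums and differences. We obtain a map $T_j$ into $\mathbb R^{r_j}$ such that, for all rows $x,y$,

$$\|T_jx\|^2\le2\|x\|^2,\qquad|\langle T_jx,T_jy\rangle-\langle x,y\rangle|\le\eta\|x\|\|y\| .$$

Since $\log N_j\le C(D_j/\alpha)^{1/8}$ and $D_j\ge1$, we have $r_j\le CD_j\alpha^{-3/8}$.

Let $\Sigma_j=T_j(X_j^\top X_j+Y_j^\top Y_j)T_j^\top$, so that $\operatorname{tr}\Sigma_j\le4D_j$. Append the private columns $X_jT_j^\top(I+\Sigma_j)^{-1/2}$ to $X_j$, and do likewise for $Y_j$. The extended lists are centered and $5$-bounded. Theorem 2.2 then gives a cross matrix of norm at most $C\sqrt\alpha$. Its block in the original coordinates gives the first assertion.

Its block private to cell $j$ gives

$$|\operatorname{tr}(T_jX_j^\top\Pi_jY_jT_j^\top)|\le C\sqrt\alpha\,\operatorname{tr}(I+\Sigma_j)\le C\alpha^{1/8}D_j .$$

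Removing $T_j$ changes this trace by at most $\eta\|X_j\|_F\|Y_j\|_F\le\alpha^{1/8}D_j$. ∎

## B. Proof of Theorem 2.2(a)

**Notation.** Discard blocks in which $X_j$ or $Y_j$ is zero. Put $r_j=N_j-1$, $A_j=X_j^\top X_j$ and $B_j=Y_j^\top Y_j$. Stack the matrices into $X$ and $Y$, and let $\Pi$ be block diagonal with independent uniform permutation blocks. Define

$$\mathcal M=X^\top\Pi Y,\qquad P(z)=\mathbb E\det(zI-\mathcal M\mathcal M^\top).$$

A nonzero real polynomial is *real stable* if it has no zero with all variables in the open upper half-plane. We use three standard facts (Wagner, 2011; the third is from Brändén, 2007).

- **(S1)** If $W\succ0$ and $A_j\succeq0$, then $\det(W+\sum_js_jA_j)$ is real stable.
- **(S2)** Real stability is preserved, unless the result is zero, by products, real translation, real specialization, $\partial_s$, $1-\partial_s\partial_t$, and polarization. Polarization replaces $s_j^k$, for $k\le r_j$, by the average of the squarefree degree-$k$ monomials in $r_j$ new variables.
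- **(S3)** If $Q$ is real stable and multi-affine, then $\partial_u(\partial_sQ/Q)\le0$ at every real point where $Q\ne0$.

**Step 1: some outcome has $\|\mathcal M\|^2$ at most the largest root of $P$.** A random swap equals a fixed transposition with some probability and the identity otherwise. The matrix $\Pi$ is distributed as a product of independent random swaps (Marcus et al., 2018, Lemma 3.5).

For such a product and a symmetric matrix $B$, put $P_B(z)=\mathbb E\det(zI-X^\top\Pi B\Pi^\top X)$. We show by induction on the number of swaps that, for every $B$, the polynomial $P_B$ is real-rooted and some outcome has largest eigenvalue at most its largest root. This is clear with no swaps.

Appending a swap $\tau$ on the right replaces $P_B$ by a convex combination of $P_B$ and $P_{\tau B\tau}$. The difference $\tau B\tau-B$ has rank at most two and trace zero. Hence $B+uu^\top=\tau B\tau+vv^\top$ for some vectors $u,v$.

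We have $P_{B+tuu^\top}=P_B-tg$, where $g$ is zero or has degree $p-1$ and positive leading coefficient. This polynomial is real-rooted for all real $t$. It follows that the roots of $P_{B+uu^\top}$ interlace those of $P_B$ from above (Marcus et al., 2018, Lemma 2.2). By the same argument, they interlace those of $P_{\tau B\tau}$ from above.

Thus $P_B$ and $P_{\tau B\tau}$ have a common interlacing. Their convex combination is real-rooted, and its largest root is at least the smaller of their largest roots. This completes the induction. Now take $B=YY^\top$.

**Step 2: a formula for $P$.** In orthonormal bases of the spaces $\mathbf 1^\perp\subset\mathbb R^{N_j}$, write $\mathcal M=\bar X^\top O\bar Y$. The $j$-th diagonal block of $O$ is the standard $r_j$-dimensional representation of the symmetric group. Its exterior powers are absolutely irreducible and pairwise non-isomorphic (see Hall et al., 2018).

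The *profile* $\alpha$ of an index set counts its elements in each block. Put $\binom r\alpha=\prod_j\binom{r_j}{\alpha_j}$. A minor $\det O_{S,T}$ vanishes unless $S$ and $T$ have the same profile $\alpha$. In that case Schur orthogonality gives

$$\mathbb E[\det O_{S,T}\det O_{S',T'}]=\mathbf 1_{S=S',\,T=T'}\binom r\alpha^{-1}.$$

Let $f(s)=\det(I+\sum_js_jA_j)$ and $g(t)=\det(I+\sum_jt_jB_j)$. The coefficient $f_\alpha$ is the sum of $\det(\bar X_S\bar X_S^\top)$ over row sets $S$ of profile $\alpha$, and similarly for $g_\alpha$. Expanding the squared minors of $\mathcal M$ by Cauchy–Binet gives

$$P(1)=\sum_\alpha(-1)^{|\alpha|}\frac{f_\alpha g_\alpha}{\binom r\alpha}=\prod_j\prod_{i=1}^{r_j}(1-\partial_{s_{j,i}}\partial_{t_{j,i}})\,f^\uparrow(s)\,g^\uparrow(t)\Big|_{s=t=0},\tag{3}$$

where $f^\uparrow$ and $g^\uparrow$ are the polarizations.

**Step 3: the root bound.** It suffices to prove that $P(1)>0$ whenever $\sigma^2\le1/8$. Indeed, replacing $X$ by $X/\sqrt z$ then gives $P(z)>0$ for all $z\ge8\sigma^2$.

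Set $a_j=4\operatorname{tr}B_j/r_j$ and $b_j=4\operatorname{tr}A_j/r_j$. Then

$$I-\sum_ja_jA_j\succeq I/2,\qquad I-\sum_jb_jB_j\succeq I/2 .$$

Let $Q(s,t)=f^\uparrow(s-a)\,g^\uparrow(t-b)$, where every variable of block $j$ is shifted by $a_j$ or $b_j$. Polarization commutes with this translation. Hence $Q$ is real stable and multi-affine, has nonnegative coefficients, and satisfies $Q(0)>0$. Moreover,

$$\partial_{s_{j,i}}\log Q(0)=\frac1{r_j}\operatorname{tr}\Big(A_j\big(I-\textstyle\sum_la_lA_l\big)^{-1}\Big)\le\dfrac{b_j}2,$$

and similarly $\partial_{t_{j,i}}\log Q(0)\le a_j/2$. Apply Lemma B.1 to each pair $(s_{j,i},t_{j,i})$ in turn. The result is a positive constant, and it equals (3). ∎

**Lemma B.1.** *Let $Q(s,t,v)$ be real stable and multi-affine, with nonnegative coefficients and $Q(0)>0$. Suppose $a,b>0$ satisfy $\partial_s\log Q(0)\le b/2$ and $\partial_t\log Q(0)\le a/2$. Then*

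$$\tilde Q(v)=(1-\partial_s\partial_t)Q\big|_{s=a,\,t=b}$$

*is real stable and multi-affine, with nonnegative coefficients and $\tilde Q(0)>0$. For every remaining variable $u$, it satisfies $\partial_u\log\tilde Q(0)\le\partial_u\log Q(0)$.*

*Proof.* For $v\ge0$, write $Q=Q_0(1+\beta s+\chi t+\lambda st)$, where $Q_0>0$ and $\beta,\chi,\lambda\ge0$ are functions of $v$. By (S3), $\lambda\le\beta\chi$, and $\beta,\chi$ are non-increasing in each coordinate. In particular $\beta\le b/2$ and $\chi\le a/2$.

Applying (S3) to $\partial_sQ$ shows that $\lambda/\beta$ is non-increasing where $\beta>0$. Where $\beta=0$ we have $\lambda=0$. Thus $\lambda$ is also non-increasing.

Now

$$h:=\tilde Q/Q_0=1+a\beta+b\chi-\lambda+ab\lambda\ge1,$$

because $\lambda\le a\beta$. A multi-affine polynomial that is positive on the nonnegative orthant has nonnegative coefficients. Stability follows from (S2).

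It remains to show $h'\le0$, where the prime denotes $\partial_u$. Apply (S3) at $s=0$ and $t=-1/a$, where $Q\ge Q_0/2>0$. This gives $\big(\frac{a\beta-\lambda}{a-\chi}\big)'\le0$, so

$$a\beta'-\lambda'\le-\frac{a\beta-\lambda}{a-\chi}\,\chi'\le-b\chi' .$$

The last step uses $\chi'\le0$ and $\frac{a\beta-\lambda}{a-\chi}\le2\beta\le b$. Adding $ab\lambda'\le0$ yields $h'\le0$. ∎

## C. Proof of Theorem 2.2(b)

We may assume $X,Y\ne0$. Rescale so that $\|X\|_F=\|Y\|_F$ and $\max(\|X\|,\|Y\|)=1$. Then $\sigma^2=\|X\|_F^2/(N-1)$. If $\sigma\ge1/2$, any permutation works, so assume $\kappa:=2\sigma<1$. Regard the rows of $X$ and $Y$ as lying in the two orthogonal summands of $\mathbb R^{p+q}$.

**The algorithm.** We match one pair of rows at a time. Suppose $r+1$ rows remain on each side, with means $\bar x,\bar y$ and scatter matrices $A,B$. Let $\mathcal M$ be the sum of the outer products of the pairs already matched, plus $(r+1)\bar x\bar y^\top$. Put

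$$S=A+B,\qquad L=4\sigma I-\mathcal M-\mathcal M^\top-\kappa S .$$

At each step we try all pairs and take one that preserves the invariant

$$L\succ0,\qquad\operatorname{tr}(L^{-1}S)\le r\sigma.\tag{4}$$

Initially $L\succeq2\sigma I$ and $\operatorname{tr}S=2r\sigma^2$, so (4) holds. When $r=0$, the last pair is forced and $S=0$. Then $L\succ0$ gives $\|X^\top\Pi Y\|\le4\sigma$. It remains to show that a suitable pair exists whenever $r\ge1$.

**The effect of one pair.** Let $x,y$ be the two chosen rows, minus their means, multiplied by $\sqrt{(r+1)/r}$. Matching them adds $xy^\top$ to $\mathcal M$. With $U=[x\ \ y]$, the new matrices are

$$S_+=S-UU^\top,\qquad L_+=L+U\Lambda U^\top,\qquad\Lambda=\begin{pmatrix}\kappa&-1\\-1&\kappa\end{pmatrix}.$$

For $z$ near $0$, define $R(z)=(L+zS)^{-1}$, $\psi(z)=\operatorname{tr}(RS)/r$, $\Gamma(z)=U^\top RU$ and

$$\Delta(z)=\frac{\det(L_++zS_+)}{\det(L+zS)}=1+\operatorname{tr}\big((\Lambda-zI)\Gamma\big)+\det(\Lambda-zI)\det\Gamma .$$

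Below, all functions and derivatives are evaluated at $z=0$ unless stated otherwise. By (4), $\psi\le\kappa/2<1/2$. Give the pair the score $w=\Delta'+\psi\Delta$.

Suppose $\Delta>0$. Since $\Lambda$ has just one negative eigenvalue, $L_+$ has at most one non-positive eigenvalue, and so $L_+\succ0$. Also $\Delta'/\Delta=\operatorname{tr}(L_+^{-1}S_+)-r\psi$. Therefore **a pair with $\Delta>0$ and $w\le0$ preserves (4)**.

**Pairs with $\Delta\le0$ have $w\ge0$.** Let $\Theta=U^\top RS_+RU\succeq0$ and $\Xi=\Lambda+(\det\Lambda)\operatorname{adj}\Gamma$. Using $\Gamma'=-\Theta-\Gamma^2$ and the Cayley–Hamilton identity for $\Gamma$, we find

$$w=(\psi-\operatorname{tr}\Gamma)\Delta-\operatorname{tr}(\Xi\Theta),\qquad\det\Xi=\Delta\det\Lambda.\tag{5}$$

Suppose $\Delta\le0$. Since $\Lambda\succeq-I$ and $\Delta=\det(I+\Gamma^{1/2}\Lambda\Gamma^{1/2})$, we must have $\operatorname{tr}\Gamma\ge1>\psi$. Since $\det\Lambda<0$, we have $\det\Xi\ge0$ and $\Xi\preceq\Lambda$. Thus $\Xi$ is semidefinite and has a negative eigenvalue, so $\Xi\preceq0$. Both terms of $w$ in (5) are nonnegative.

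**The average score is at most zero.** For a uniformly random pair, $x$ and $y$ are independent with mean zero and second moments $A/r$ and $B/r$. Define the following functions of $z$:

$$\xi=\frac{\operatorname{tr}(RA)}r,\qquad\eta=\frac{\operatorname{tr}(RB)}r,\qquad\omega=\frac{\operatorname{tr}(RARB)}{r^2},\qquad e=\xi\eta-\omega .$$

Then $\psi=\xi+\eta$ and $e=\mathbb E\det\Gamma$, so

$$\mathbb E\Delta(z)=1+(\kappa-z)\psi(z)-\big(1-(\kappa-z)^2\big)e(z).$$

In particular $\mathbb E\Delta\ge1-\psi^2>0$, and some pair has $\Delta>0$.

If $r=1$, then $S_+=0$ and $\operatorname{tr}\Gamma=\psi$, so (5) gives $w=0$ for every pair. Let $r\ge2$, and put $\bar A=R^{1/2}AR^{1/2}$ and $\bar B=R^{1/2}BR^{1/2}$. Define $\mu,\nu$ by

$$-\xi'=\xi^2+\omega+\mu,\qquad-\eta'=\eta^2+\omega+\nu .$$

We have $-\xi'=\operatorname{tr}(\bar A^2)/r+r\omega$ and $\operatorname{rank}A\le r$. Hence $\mu\ge(r-1)\omega\ge\omega\ge0$, and likewise $\nu\ge\omega$. Also

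$$\omega'=-\frac2{r^2}\big(\operatorname{tr}(\bar A^2\bar B)+\operatorname{tr}(\bar A\bar B^2)\big)\le0 .$$

Substitution now gives

$$\begin{aligned}\mathbb Ew&=\kappa(\psi'+\psi^2-2e)+(1-\kappa^2)(-e'-\psi e)\\&=-\kappa(\mu+\nu)+(1-\kappa^2)(\eta\mu+\xi\nu+2\psi\omega+\omega')\\&\le(2\psi-\kappa)(\mu+\nu)\le0 .\end{aligned}$$

The pairs with $\Delta>0$ therefore form a nonempty set with total score at most zero. One of them has $w\le0$. ∎

## D. Proof of Corollary 2.3

Each unit satisfies $\pm(\tilde G_u-G_u)\preceq\varepsilon(G_u+\gamma_uI)$. Sum over the units seen so far. With $G=X^\top X$ and $H=G+\gamma I$, the matrix $E=H^{-1/2}(\tilde G-G)H^{-1/2}$ has norm at most $\varepsilon$. The server knows $X^\top Y$ exactly, since its columns are the class sums. Therefore

$$H^{1/2}(\tilde W-W^\star)=-(I+E)^{-1}E\,H^{-1/2}X^\top Y .$$

The result follows from $\|XH^{-1/2}\|\le1$ and $\|Y\|_F^2=n$. ∎

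## E. Proofs of Theorems 3.1 and 3.2

Take $r$ copies of each of $\sqrt\gamma\,e_1,\dots,\sqrt\gamma\,e_d$, and let the other $n-rd$ samples be zero. Then $H=\gamma(r+1)I$.

For a balanced split, let $N_{ab}$ count the ordered pairs of distinct nonzero samples, of types $a$ and $b$, that share a group. Then $\sum_kC_kC_k^\top=\gamma(N+rI)$. Put

$$p=\frac{m-1}{n-1}\in\Big[\frac1{2K},\frac1K\Big],\qquad T=p\,(r^2\mathbf 1\mathbf 1^\top-rI).$$

The common weight in (1) is $w=1/(1-p)\ge1$. Substituting gives $\hat G-G=\gamma w(N-T)$, so

$$\operatorname{err}(\hat G)\ge\frac{\|N-T\|}{2r}.\tag{6}$$

The entries of $N$ are nonnegative integers. If $pr^2\le1/2$, the entries of $T$ lie in $[0,1/2]$.

*Proof of Theorem 3.1.* Let $r=\min\{\lfloor2K/d\rfloor,\lfloor(2p)^{-1/2}\rfloor\}$. Then $r\ge1$, $rd\le n$ and $pr^2\le1/2$.

Suppose $r=\lfloor2K/d\rfloor$. Then $r\ge2$, so $rd\ge4K/3$. Cauchy–Schwarz over the groups gives

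$$\sum_{a,b}N_{ab}\ge\frac{(rd)^2}K-rd\ge\frac{rd}3 .$$

Since $(N_{ab}-T_{ab})^2\ge N_{ab}/4$, we have $\|N-T\|^2\ge\|N-T\|_F^2/d\ge r/12$. By (6), the error is at least $\frac1{10}\sqrt{d/K}$.

Otherwise $r=\lfloor(2p)^{-1/2}\rfloor\le\sqrt K$ and $pr^2\in[1/8,1/2]$. Every off-diagonal entry of $N-T$ then has absolute value at least $1/8$. Hence $\|N-T\|\ge\sqrt{d-1}/8$, and (6) gives error at least $\frac1{23}\sqrt{d/K}$. ∎

*Proof of Theorem 3.2.* Let $r=\lceil4\sqrt K/d\rceil\le5\sqrt K/d$ and $t=rd$. Then $pr^2\le1/2$ and $4\sqrt K\le t\le K$. Place the samples in uniformly random order. For any fixed split, the probability that no two nonzero samples share a group is

$$\prod_{i=1}^{t-1}\Big(1-\frac{i(m-1)}{n-i}\Big)\le e^{-pt(t-1)/2}\le e^{-2}.$$

By averaging, for some fixed order the random split has a collision with probability at least $1-e^{-2}>0.8$. In that event some $N_{ab}\ge1$, so $\|N-T\|\ge1/2$. By (6), the error is at least $1/(4r)\ge d/(20\sqrt K)$. ∎
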